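# The Exact Behaviors of Temporal Difference Learning at Large Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The first two moments of linear temporal difference (TD) learning on a Markov trajectory obey an exact linear recursion. This recursion has one block for every state of the chain, and it has been understood mainly for vanishing learning rates. We characterize the moments at learning rates of order one. Our small parameter is the top eigenvalue $\varepsilon$ of the feature second moment matrix, which is of order $1/d$ for well-spread unit feature vectors in $\mathbb R^d$. We show that the moments follow a linear differential equation whose size does not depend on the number of states, with an error of order $\sqrt\varepsilon$ up to mixing time and logarithmic factors. This equation differs from the one given by the classical ODE method. When inner products of features concentrate, its coefficients are explicit functions of the autocovariances of the data, and we obtain sharp tests for mean square stability. In a solvable example, TD learning on a trajectory converges faster than it can on IID transitions, by a factor proportional to the horizon. At that learning rate its limit is the minimizer of the mean squared TD error instead of the TD fixed point.

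## 1 Introduction

TD learning with linear features [1] is the basic method for evaluating a policy from a single trajectory. Its theory rests on the ODE method [2]: freeze the weights, average the update over the stationary distribution, and follow the resulting flow. Freezing is justified when the learning rate $\alpha$ is so small that predictions hardly move while the chain mixes. In practice one uses many features, and a learning rate for which one update removes a fixed fraction of the current TD error. Each update then changes the next few TD errors substantially.

Hu and Syed [3] observed that TD learning is a Markov jump linear system (MJLS) and derived moment formulas that are exact for every $\alpha$. These formulas involve a matrix $\mathcal H_{22}$ of size $nd^2$, where $n$ is the number of states and $d$ is the number of features. They analyzed it by perturbation at $\alpha=0$, and left open how to interpret its spectral radius at larger learning rates.

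Later descriptions of the error under Markov noise, such as bias expansions [4] and diffusion approximations [5], also concern small $\alpha$. Finite sample upper bounds use a projection [6] or learning rates that shrink with the mixing time [7, 8, 9]. Upper bounds with universal learning rates are available for IID transitions [10, 11] and for worst-case prediction loss [12], but they do not identify what the algorithm does. Exact high-dimensional limits are known for stochastic gradient descent with independent sampling [13, 14]. For TD learning, Bordelon et al. [15] used methods from statistical physics and conjectured that high-dimensional learning curves depend only on the first two moments of the features. In their model the weights are frozen during each batch of episodes, so consecutive updates do not interact.

Our key observation is that in high dimension the weight vector moves slowly even at a large learning rate. Only its few components along the most recent features move fast. These components form a feedback loop with short memory, which can be solved separately. We obtain the following results.

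1. **A replacement for the ODE method.** For general features and rewards, the moments follow a linear differential equation in which the TD error at frozen weights is replaced by the TD error after a short warm-up run (Theorem 1). The approximation is uniform in time when this equation is stable with a margin, and it locates the spectral radius of $\mathcal H_{22}$. For TD(0) with $\alpha\le\sqrt{1-\gamma^2}/8$, we give an error bound for every ergodic chain and every normalized feature map (Corollary 1).
2. **Closed-form formulas.** When inner products of features concentrate, the feedback loop is time-invariant and the limit depends only on autocovariances (Theorem 2). This proves, for online TD learning, an equivalence of the kind conjectured in [15]. For isotropic features, the spectral radius of $\mathcal H_{22}$ reduces to one scalar integral (Corollary 2).
3. **Behaviors specific to large learning rates.** Correlated data can enlarge the range of stable learning rates and the best convergence rate by arbitrarily large factors. It can also move the limit from the TD fixed point to the residual gradient solution (Example 2).

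Expressing the errors through inner products of recent inputs is an old device in adaptive filtering [16], and Butterweck [17] studied long LMS filters by a related heuristic reduction to a time-invariant system. Our proofs also borrow the hole-filling argument from elliptic regularity [18] and an energy argument in the style of [12].

The results describe a high-dimensional regime. The powers of the mixing time in our error bounds are large, and we have not optimized them.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\sigma(\cdot)$ for the spectral radius. Adjoints of maps on symmetric matrices refer to $\langle M,Q\rangle=\operatorname{tr}(MQ)$. For a random vector, $\|y\|_2=(\mathbb E\|y\|^2)^{1/2}$. The average of $f$ over the unit circle is $\oint f$.

Throughout, $\{z^k\}$ is a finite, irreducible and aperiodic Markov chain with transition matrix $P$ and stationary distribution $\pi$. We write $\mathbb E_z$ when $z^0=z$, and $\mathbb E_\pi$ for the stationary chain indexed by $k\in\mathbb Z$.

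### 2.2 Markov jump linear systems

Consider $\xi^{k+1}=H(z^k)\xi^k$. The matrices $\mathbb E[\xi^k(\xi^k)^{\mathsf T}\mathbf 1_{\{z^k=i\}}]$ evolve linearly under
$$\mathcal H_{22}=(P^{\mathsf T}\otimes I)\operatorname{diag}\big(H(i)\otimes H(i)\big).$$
The system is mean square stable exactly when $\sigma(\mathcal H_{22})<1$ [19, Chapter 3]. This map preserves tuples of positive semidefinite matrices, and $(\pi_iI)_i$ is an interior point of that cone. Hence, with $z^0\sim\pi$ and deterministic $\xi^0$,
$$\sigma(\mathcal H_{22})=\max_{\xi^0}\ \limsup_{k\to\infty}\big(\mathbb E\|\xi^k\|^2\big)^{1/k}.\tag{1}$$

## 3 A general feedback perspective for TD learning

We write the algorithm in the factored form
$$\xi^{k+1}=\xi^k+U_k\delta^k,\qquad \delta^k=V_k^{\mathsf T}\xi^k+r_k,\tag{2}$$
where $U_k,V_k\in\mathbb R^{d\times m}$ and $r_k\in\mathbb R^m$ are functions of $z^k$. This is an MJLS with $H_k=I+U_kV_k^{\mathsf T}$.

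**Example 1: TD method.** Let $\{s^k\}$ be the state sequence, $\phi$ the feature map and $\gamma\in[0,1)$ the discount factor. TD(0) is (2) with $m=1$, weight vector $\xi^k$, reward $r_k$, and
$$z^k=(s^k,s^{k+1}),\qquad U_k=\alpha\phi(s^k),\qquad V_k=\gamma\phi(s^{k+1})-\phi(s^k).$$
Here $\delta^k$ is the TD error. TDC and GTD2 [20] have the same form with $m=2$.

Define the *impulse response* by $W_{k,k}=I$ and $W_{k,j}=V_k^{\mathsf T}H_{k-1}\cdots H_{j+1}U_j$ for $j<k$. It measures the effect of the reward at time $j$ on the TD error at time $k$. Since
$$\xi^{j+1}-\xi^t=H_j(\xi^j-\xi^t)+U_j(V_j^{\mathsf T}\xi^t+r_j),$$
every reward sequence satisfies
$$\delta^k=\sum_{j=t}^kW_{k,j}\,(V_j^{\mathsf T}\xi^t+r_j),\qquad t\le k.\tag{3}$$
The classical ODE method keeps only the term $j=k$.

**Assumption 1.** There are $\varepsilon\in(0,1)$ and an integer $\Lambda\ge\max\{10,\log(1/\varepsilon)\}$ such that, with $\ell=\Lambda^{12}$ and $L=5\ell$:

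- **(A1)** $\|U_k\|,\|V_k\|,\|r_k\|\le\Lambda$, and $\mathbb E_\pi U_0U_0^{\mathsf T},\ \mathbb E_\pi V_0V_0^{\mathsf T}\preceq\Lambda^2\varepsilon I$.
- **(A2)** $\|P^\Lambda(z,\cdot)-\pi\|_{\rm TV}\le\varepsilon^2$ for every $z$.
- **(A3)** $\mathbb E_z\sum_{k=0}^L\|W_{k,0}v\|^2\le\Lambda^2$ for every $z$ and every unit vector $v$.

**Remark 1 (Assumptions).** The case to keep in mind is $\varepsilon=1/d$ with $\Lambda$ a power of $\log d$. Condition (A3) says that one reward does not set off a large burst of TD errors within a short window. It does not presuppose stability of the algorithm, which is decided on the much longer time scale $1/\varepsilon$. We verify it in Corollary 1 and Theorem 2.

**Remark 2 (Small learning rates).** The classical regime is included. The recursion $\theta^{k+1}=\theta^k+\alpha(A(z^k)\theta^k+b(z^k))$ takes the form (2) with $\xi=\theta/\sqrt\alpha$, $U=\sqrt\alpha I$, $V^{\mathsf T}=\sqrt\alpha A$, $r=b$ and $\varepsilon=\alpha$.

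## 4 Analysis for general features

For $x\in\mathbb R^d$, let
$$\hat\delta^k(x)=\sum_{j=k-\ell}^kW_{k,j}(V_j^{\mathsf T}x+r_j),\qquad \hat u^k(x)=U_k\hat\delta^k(x).$$
By (3), these are the TD error and the update at time $k$ of a run started from $x$ at time $k-\ell$. Define a drift and a diffusion matrix by
$$F(x)=\mathbb E_\pi\hat u^0(x),\qquad \Sigma(x)=\sum_{|i|\le\ell}\mathbb E_\pi\big[\hat u^i(x)\hat u^0(x)^{\mathsf T}\big].\tag{4}$$
The limiting model is
$$\dot\mu=\mathbb E\,F(x),\qquad \dot Q=\mathbb E\big[F(x)x^{\mathsf T}+xF(x)^{\mathsf T}+\Sigma(x)\big],\tag{5}$$
where $x$ is any random vector with mean $\mu$ and second moment $Q$. Since $F$ is affine and $\Sigma$ is quadratic, (5) is a linear time-invariant system with constant input and state matrix
$$\mathcal L=\begin{bmatrix}\mathcal L_{11}&0\\ \mathcal L_{21}&\mathcal L_{22}\end{bmatrix}.$$
Its size does not depend on the number of states.

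We measure errors in the norm $|(\mu,Q)|=\sqrt\varepsilon\|\mu\|+\varepsilon\|Q\|_*$. This is the scale of value predictions. Indeed, if $\mathbb E_\pi\phi\phi^{\mathsf T}\preceq\varepsilon I$ and $\|f\|_{L^2(\pi)}\le1$, an error $e$ in this norm changes $\mathbb E\|\phi^{\mathsf T}\xi-f\|_{L^2(\pi)}^2$ by at most $2e$. Using the induced norm, the sensitivity of (5) up to time $T\le\infty$ is
$$\Gamma_T=\sup_{t\le T}|e^{t\mathcal L}|+\varepsilon\int_0^T|e^{t\mathcal L}|\,dt .$$

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose Assumption 1 holds and $\eta:=\Lambda^C\sqrt\varepsilon\le1$.*

*(i) Let $z^0\sim\pi$, and let $\xi^0$ be deterministic with $\|\xi^0\|^2\le\Lambda/\varepsilon$. Solve (5) from $(\xi^0,\xi^0(\xi^0)^{\mathsf T})$. If $T\le\infty$ and $\eta\Gamma_T\le1$, then*
$$\sup_{k\le T}\Big|\big(\mathbb E\xi^k-\mu(k),\ \mathbb E\xi^k(\xi^k)^{\mathsf T}-Q(k)\big)\Big|\le\eta\,\Gamma_T^2.\tag{6}$$

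*(ii) Let $\beta>-1$. Suppose a symmetric matrix $M$ satisfies $\|M\|,\|M^{-1}\|\le\Lambda$ and*
$$\mathcal L_{22}^*(M)\preceq\beta M-\eta\varepsilon I.$$
*Then $\sigma(\mathcal H_{22})<1+\beta$ if $M$ is positive definite, and $\sigma(\mathcal H_{22})>1+\beta$ otherwise.*

*Proof.* The details are in Section A of the supplementary material. The first step upgrades (A3) to decay: after $\ell$ steps, the impulse response has size about $\sqrt\varepsilon$. The second step uses (3) to show that one iteration changes the second moment as (5) predicts, with relative error about $\varepsilon^{3/2}$. Because the error is relative, it can be summed over arbitrarily long horizons. ∎

**Stability test for TD learning.** Take $\beta=0$ and solve the Lyapunov equation $\mathcal L_{22}^*(M)=-\varepsilon I$. Whenever the solution satisfies the norm bounds in (ii), the algorithm is mean square stable if and only if $M\succ0$. Other values of $\beta$ locate the convergence rate. The test has one unknown $d\times d$ matrix, whereas the exact MJLS test has one for every state.

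**Exact limit of TD learning.** For $T=\infty$, the bound (6) identifies the steady state. The limiting mean is, up to the stated error, the solution of $F(x)=0$. This is the equation that TD learning solves at a large learning rate. It becomes the projected Bellman equation when the terms with $j<k$ are dropped from $\hat\delta^k$.

For TD(0), neither (A3) nor a bound on $\Gamma_T$ has to be assumed in a range of learning rates that depends only on $\gamma$.

**Corollary 1.** *Consider TD(0) on any finite ergodic chain with mixing time $\tau$. Suppose $\|\phi\|\le1$, $|r_k|\le1$, $0<\varepsilon:=\|\mathbb E_\pi\phi\phi^{\mathsf T}\|\le1/2$, and $0<\alpha\le\sqrt{1-\gamma^2}/8$. Then Assumption 1 holds with*
$$\Lambda=O\big(\tau\log(1/\varepsilon)+(1-\gamma)^{-1/2}\big).$$
*For a universal $C$, the left side of (6) is at most $\Lambda^C(1+\varepsilon T)^3\sqrt\varepsilon$ whenever this number is at most one.*

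*Proof.* An energy inequality bounds the TD errors by the rewards along every trajectory. See Section A.5. ∎

The corollary allows tabular, sparse and dense features. It requires neither realizability nor a lower bound on the eigenvalues of the feature covariance.

## 5 Analysis under the concentration assumption

We now evaluate (4) in closed form, for arbitrary fixed learning rates. Consider a sequence of problems with $d\to\infty$ and $m$ fixed, and put $X_k=[U_k\ V_k]$. In this section, $c,C>0$ denote constants independent of $d$, and $\tilde O$ hides powers of $\log d$.

**Assumption 2.**

- **(B1)** $\|X_k\|,\|r_k\|\le C$ and $\mathbb E_\pi U_0=0$.
- **(B2)** $P^k$ has norm at most $Ce^{-ck}$ on mean-zero functions in $L^2(\pi)$, and $\|P^k(z,\cdot)-\pi\|_{\rm TV}\le d^Ce^{-ck}$ for all $z$.
- **(B3)** For all $z$, $0\le j\le k$, $\|v\|\le1$, $\|M\|\le1$ and $t>0$, each of the quantities
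$$\|X_j^{\mathsf T}v\|,\qquad \big\|X_k^{\mathsf T}MX_j-\mathbb E_\pi[X_k^{\mathsf T}MX_j]\big\|$$
exceeds $t+Ce^{-cj}$ with $\mathbb P_z$-probability at most $Ce^{-cdt^2}$.

These conditions hold for factored chains with neural network features.

**Proposition 1.** *Let the state consist of at most $Cd$ independent finite ergodic chains with values in $[-1,1]$ and mixing times at most $C$. Let*
$$\phi(s)=d^{-1/2}\big(g(Bs)-\mathbb E_\pi g(Bs)\big),$$
*where $\|B\|\le C$ and $g$ acts entrywise with $|g'|,|g''|\le C$. Then TD(0) with any fixed $\alpha$ and uniformly bounded rewards satisfies Assumption 2.*

The proof is in Section B.3. Define the averaged feedback loop and its transfer function by
$$K_i=\mathbb E_\pi[V_i^{\mathsf T}U_0],\qquad K(\zeta)=\sum_{i\ge1}K_i\zeta^i,\qquad w(\zeta)=(I-K(\zeta))^{-1}=\sum_{i\ge0}w_i\zeta^i .$$
Pass the TD errors at a frozen $x$ through this filter:
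$$\tilde\delta^k(x)=\sum_{i\ge0}w_i(V_{k-i}^{\mathsf T}x+r_{k-i}).$$
With $S_i(x)=\mathbb E_\pi[\tilde\delta^i(x)\tilde\delta^0(x)^{\mathsf T}]$, set
$$F_\star(x)=\mathbb E_\pi[U_0\tilde\delta^0(x)],\qquad \Sigma_\star(x)=\sum_{i\in\mathbb Z}\mathbb E_\pi\big[U_iS_i(x)U_0^{\mathsf T}\big].\tag{7}$$
Only second moments of the process $(U_k,V_k,r_k)$ enter these formulas.

**Theorem 2.** *Suppose Assumption 2 holds. For all sufficiently large $d$:*

*(i) If $I-K(\zeta)$ is invertible and $\|w(\zeta)\|\le C$ on $|\zeta|\le1$, then Assumption 1 holds with $\varepsilon=1/d$ and $\Lambda=\lceil\log^2d\rceil$. Both parts of Theorem 1 hold with (7) in place of (4), and $\eta=\tilde O(d^{-1/2})$.*

*(ii) If $\det(I-K(\zeta))$ has a zero in $|\zeta|\le1-c_0$ for a fixed $c_0>0$, then $\sigma(\mathcal H_{22})\ge1+c_0/2$.*

*Proof.* In case (i), concentration gives $W_{k,j}=w_{k-j}+\tilde O(d^{-1/2})$ with high probability, which turns (4) into (7). In case (ii), an impulse excites an unstable mode that the fluctuations are too small to cancel. See Sections B.1 and B.2. ∎

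**Two stability conditions.** Away from the boundary cases, stability is therefore decided by two tests. The fast loop must have no pole in the unit disk; otherwise the error grows by a constant factor per step. The slow system (5) must pass the Lyapunov test; otherwise the error grows on the slow time scale. For isotropic features, the second test is a scalar inequality.

**Corollary 2.** *Consider TD(0) in the setting of Theorem 2(i), with $\mathbb E_\pi[\phi(s^i)\phi(s^0)^{\mathsf T}]=\rho_iI/d$ for all $i\in\mathbb Z$. Then $K_i=\alpha(\gamma\rho_{i+1}-\rho_i)$. With $K^-(\zeta)=\sum_{i\le0}K_i\zeta^i$,*
$$\sigma(\mathcal H_{22})=1-\frac{1-J}{d}+\tilde O(d^{-3/2}),\qquad J=\oint\left|\frac{1+K^-(\zeta)}{1-K(\zeta)}\right|^2.\tag{8}$$
*If $J\le1-c$, the error in (6) is $\tilde O(d^{-1/2})$ uniformly in time.*

*Proof.* Let $\hat\rho(\zeta)=\sum_i\rho_i\zeta^i$, so that $K+K^-=\alpha(\gamma\zeta^{-1}-1)\hat\rho$. Put $G=w(K+K^-)$. For zero rewards,
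$$F_\star(x)=\frac1d\sum_{i\ge0}w_iK_{-i}\,x=\frac xd\oint G.$$
The process $\tilde\delta^k(x)$ has spectral density $|w|^2|\gamma\zeta^{-1}-1|^2\hat\rho\,\|x\|^2/d$. By Parseval's identity,
$$\operatorname{tr}\Sigma_\star(x)=\alpha^2\sum_i\rho_iS_i(x)=\frac{\|x\|^2}d\oint|G|^2.$$
Hence $\mathcal L_{22}^*(I)=d^{-1}\big(\oint|1+G|^2-1\big)I=d^{-1}(J-1)I$. Theorem 1(ii) with $M=I$ and with $M=-I$ gives (8).

The matrix $\Sigma_\star(x)$ is positive semidefinite. It is the long-run covariance of $U_k\tilde\delta^k(x)$ when the two factors come from independent copies of the chain. Thus $e^{t\mathcal L_{22}}$ preserves positive semidefiniteness, and its induced nuclear norm is $e^{-(1-J)t/d}$. Also $\mathcal L_{11}$ is a multiple of the identity with $2\mathcal L_{11}\preceq-(1-J)I/d$, and $|\mathcal L|=\tilde O(1/d)$. So $J\le1-c$ implies $\Gamma_\infty=\tilde O(1)$. ∎

**Example 2: TD method on the hypercube.** Let $s\in\{-1,1\}^d$ and $\phi(s)=s/\sqrt d$. At each step, every coordinate flips independently with probability $(1-\rho)/2$, where $0\le\rho<1$. Proposition 1 applies, and $\rho_i=\rho^{|i|}$.

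Put $a=\alpha(1-\gamma\rho)$. The fast loop is stable when $\rho|1-a|<1$. In that case, Section B.4 gives
$$1-J=\frac{(1-\rho^2)\big[a(2-a)(1+2\alpha\gamma\rho)-\alpha^2\gamma^2(1-\rho^2)\big]}{1-\rho^2(1-a)^2}.\tag{9}$$
For small $\alpha$ this equals $2\alpha(1-\gamma\rho)+O(\alpha^2)$, in agreement with the perturbation formula of [3].

**Markov data can be faster than IID data.** Take $\rho=\gamma$. If the transitions are drawn independently from their stationary distribution, then $\mathbb E H_k^{\mathsf T}H_k$ is a multiple of the identity, and the spectral radius is exactly $1-(1-\gamma^2)\alpha(2-\alpha)/d$. Comparing this with (9), for fixed $\gamma$ and $d\to\infty$, gives:

| | IID transitions | One trajectory |
|---|---|---|
| Stability threshold for $\alpha$ | $2$ | between $\frac{3}{2(1-\gamma^2)}$ and $\frac{2}{1-\gamma^2}$ |
| Fastest $\alpha$ | $1$ | $\frac1{1-\gamma^2}$ |
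| Best value of $d\,(1-\sigma(\mathcal H_{22}))$ | $1-\gamma^2$ | $1$ |

As $\gamma\to1$, the chain mixes more slowly, yet the advantage of the trajectory grows without bound.

**The limit depends on the learning rate.** Keep $\rho=\gamma$ and take the reward to be the first coordinate of the state. The value function is then exactly representable, by some $\theta^*$. At every fixed $\alpha$ below the stability threshold, the limiting mean is
$$\frac{\theta^*}{1+\alpha\gamma^2},\tag{10}$$
up to relative error $\tilde O(d^{-1/2})$. This bias persists under iterate averaging.

At the fastest learning rate we have $w(\zeta)=1-\gamma\zeta$. For every reward function, (7) then becomes
$$F_\star(x)=-\tfrac\alpha2\nabla_x\,\mathbb E_\pi(V_0^{\mathsf T}x+r_0)^2 .$$
So TD(0) performs gradient descent on the mean squared TD error in this regime. Its limit is that of the single-sample residual gradient method [21].

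**Concentration cannot be dropped.** Let $\phi(s)$ range over the $2d$ signed coordinate vectors. Let the chain keep its state with probability $\rho$ and otherwise resample it uniformly. The autocovariances equal those of Example 2.

For $\gamma=0$ and $\alpha=1$, a coordinate of the error is erased at its first visit, so $\sigma(\mathcal H_{22})=1-(1-\rho)/d$. Formula (9) would give $1-(1-\rho^2)/d$. Second moments therefore do not determine the behavior for sparse features, and one must use (4).

**Algorithm design.** Hu and Syed [3] suggested that exact formulas could guide tuning without knowledge of the Markov model. The coefficients in (7) are autocovariances, which can be estimated along the trajectory. In the isotropic case, the fastest learning rate minimizes $J$, and the equation $F_\star(x)=0$ gives the resulting bias. Our analysis leaves open the boundary cases of the two stability tests, features with a dominant common direction, and mixing times comparable to $d$.

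---

# Supplementary Material

## A Detailed proofs for general features

In this section, $y\lesssim y'$ and $y=\tilde O(y')$ mean $|y|\le\Lambda^{C'}y'$ for a universal $C'$. In particular, $L\lesssim1$. The exponent in $\eta$ is chosen last. Since $\eta\le1$, each quantity of size $\tilde O(\sqrt\varepsilon)$ below may then be assumed smaller than any fixed negative power of $\Lambda$. Let $\mathcal F_j$ be generated by $z^0,\dots,z^j$.

### A.1 Removing the rewards

Append the coordinate $\varepsilon^{-1/2}$ to $\xi^k$, a zero row to $U_k$, and the row $\sqrt\varepsilon\,r_k^{\mathsf T}$ to $V_k$. The system becomes homogeneous, while $\delta^k$ and $W_{k,j}$ are unchanged. The bounds in (A1) hold with $\sqrt2\Lambda$ in place of $\Lambda$.

We work with this homogeneous system, allowing any initial vector. Write $\mathbb Q^k=\mathbb E\,\xi^k(\xi^k)^{\mathsf T}$, and let $\tilde{\mathcal L}$ be the linear map on symmetric matrices defined by
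$$\tilde{\mathcal L}(xx^{\mathsf T})=F(x)x^{\mathsf T}+xF(x)^{\mathsf T}+\Sigma(x).$$
Then (5) reads $\dot{\mathbb Q}=\tilde{\mathcal L}\mathbb Q$.

The range of $\tilde{\mathcal L}$ lies in the space $\mathcal S_0$ of symmetric matrices with zero bottom-right entry. The restriction of $\tilde{\mathcal L}$ to $\mathcal S_0$ is $\mathcal L$. On $\mathcal S_0$, the norms $\varepsilon\|\cdot\|_*$ and $|\cdot|$ agree within a factor of two.

Let $y$ be $\mathcal F_j$-measurable and of the appropriate dimension. Conditions (A1) and (A2) give
$$\|U_k^{\mathsf T}y\|_2,\ \|V_k^{\mathsf T}y\|_2\le2\Lambda\sqrt\varepsilon\,\|y\|_2\qquad(k\ge j+\Lambda).\tag{A.1}$$
Condition (A3) and the Markov property give
$$\sum_{k=j}^{j+L}\|W_{k,j}y\|_2^2\le\Lambda^2\|y\|_2^2.\tag{A.2}$$

For the stationary chain and a deterministic unit vector $x$, (A1) and (A.2) imply $\|\hat\delta^0(x)\|_2\lesssim\sqrt\varepsilon$. For any unit $v$, Cauchy–Schwarz gives
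$$|v^{\mathsf T}F(x)|\le\|U_0^{\mathsf T}v\|_2\|\hat\delta^0(x)\|_2\lesssim\varepsilon,$$
and likewise $\|\Sigma(x)\|_*\lesssim\varepsilon$. Therefore
$$\|\tilde{\mathcal L}Q\|_*\lesssim\varepsilon\|Q\|_*.\tag{A.3}$$

### A.2 Decay of the impulse response

**Lemma A.1.** *If $y$ is $\mathcal F_j$-measurable and $\ell\le k-j\le L$, then $\|W_{k,j}y\|_2\lesssim\sqrt\varepsilon\,\|y\|_2$.*

*Proof.* By the Markov property, we may take $j=0$, fix $z^0$, and let $y$ be a deterministic unit vector. Run (2) from $\xi^0=0$, with reward $y$ at time zero and no later rewards. Then $\delta^k=W_{k,0}y$, and $\|\xi^k\|_2\lesssim1$ for $k\le L$.

Let $E_t=\sum_{k=t}^L\|\delta^k\|_2^2$. For $\Lambda\le t\le\ell$, identity (3), the triangle inequality and (A.2) yield
$$E_t^{1/2}\le\Lambda\sum_{j=t}^L\|V_j^{\mathsf T}\xi^t\|_2.$$
The terms with $j\ge t+\Lambda$ are $\tilde O(\sqrt\varepsilon)$ by (A.1). For the remaining $\Lambda$ terms, write $\xi^t=\xi^{t-\Lambda}+\sum_{i=t-\Lambda}^{t-1}U_i\delta^i$. Applying (A.1) to the first part and Cauchy–Schwarz to the second gives
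$$\|V_j^{\mathsf T}\xi^t\|_2\le\tilde O(\sqrt\varepsilon)+2\Lambda^{5/2}(E_{t-\Lambda}-E_t)^{1/2}.$$
Hence $E_t\le8\Lambda^9(E_{t-\Lambda}-E_t)+\tilde O(\varepsilon)$. Move the multiple of $E_t$ to the left side. Since $8\Lambda^9+1\le\Lambda^{10}$,
$$E_t\le(1-\Lambda^{-10})E_{t-\Lambda}+\tilde O(\varepsilon).$$
Iterating $\Lambda^{11}$ times from $E_0\le\Lambda^2$ gives $E_\ell\le\Lambda^2e^{-\Lambda}+\tilde O(\varepsilon)\lesssim\varepsilon$. ∎

### A.3 The one-step estimate

**Lemma A.2.** *Let $z^0\sim\pi$ and let $\xi^0$ be deterministic. Then*
$$\|\mathbb Q^k-\mathbb Q^0\|_*\lesssim\sqrt\varepsilon\operatorname{tr}\mathbb Q^0\qquad(k\le L),\tag{A.4}$$
$$\|\mathbb Q^{k+1}-\mathbb Q^k-\tilde{\mathcal L}\mathbb Q^k\|_*\lesssim\varepsilon^{3/2}\operatorname{tr}\mathbb Q^k\qquad(k\ge L).\tag{A.5}$$

*Proof.* By stationarity, $\|V_j^{\mathsf T}\xi^0\|_2\lesssim\sqrt\varepsilon\|\xi^0\|$ for every $j$. By (3) and (A.2), the same bound holds for $\|\delta^k\|_2$ and $\|\xi^k-\xi^0\|_2$ when $k\le L$. This proves (A.4).

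For (A.5), we first study time $L=5\ell$, starting from an arbitrary fixed $z^0$ and a unit vector $\xi^0$.

*Step 1: the TD errors become small.* By (3) and (A.2), $\|\delta^k\|_2\lesssim1$ and $\|\xi^k\|_2\lesssim1$ for $k\le L$.

Let $2\ell\le k\le L$ and consider $\delta^k=\sum_{j\le k}W_{k,j}V_j^{\mathsf T}\xi^0$. Lemma A.1 applies to the terms with $j\le\ell$. Bounds (A.1) and (A.2) apply to the others. Thus $\|\delta^k\|_2\lesssim\sqrt\varepsilon$.

*Step 2: freezing the weights.* Put $x=\xi^{2\ell}$. For $2\ell\le j\le L$, Step 1 gives $\|\xi^j-x\|_2\lesssim\sqrt\varepsilon$. Since $V_j^{\mathsf T}x=\delta^j-V_j^{\mathsf T}(\xi^j-x)$, we also have $\|V_j^{\mathsf T}x\|_2\lesssim\sqrt\varepsilon$.

Apply (3) from time $2\ell$. For $3\ell\le k\le L$, Lemma A.1 gives
$$\|\delta^k-\hat\delta^k(x)\|_2\le\sum_{j=2\ell}^{k-\ell-1}\|W_{k,j}V_j^{\mathsf T}x\|_2\lesssim\varepsilon.\tag{A.6}$$

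*Step 3: the increment of a quadratic form.* Fix a symmetric $M$ with $\|M\|\le1$. Then
$$(\xi^{L+1})^{\mathsf T}M\xi^{L+1}-(\xi^L)^{\mathsf T}M\xi^L=(\delta^L)^{\mathsf T}\,U_L^{\mathsf T}M\,(2\xi^L+U_L\delta^L).$$
Substitute
$$\xi^L=x+(\xi^{4\ell}-x)+\sum_{i=1}^\ell U_{L-i}\delta^{L-i}.$$
By (A.1), $\|U_L^{\mathsf T}Mx\|_2\lesssim\sqrt\varepsilon$ and $\|U_L^{\mathsf T}M(\xi^{4\ell}-x)\|_2\lesssim\varepsilon$.

The increment is therefore an inner product of two factors of size $\tilde O(\sqrt\varepsilon)$ in $L^2$. Dropping $\xi^{4\ell}-x$ and using (A.6) changes each factor by $\tilde O(\varepsilon)$. By Cauchy–Schwarz, the increment is within $\tilde O(\varepsilon^{3/2})$ in $L^1$ of
$$Z(x)=\hat u^L(x)^{\mathsf T}M\Big(2x+\hat u^L(x)+2\sum_{i=1}^\ell\hat u^{L-i}(x)\Big).\tag{A.7}$$

*Step 4: averaging.* The coefficients of the quadratic form $Z$ depend only on $z^{3\ell},\dots,z^{5\ell}$. For deterministic $y$, (A.2) gives $|\mathbb E[Z(y)\mid z^{3\ell}]|\lesssim\|y\|^2$. Definition (4) gives $\mathbb E_\pi Z(y)=\langle M,\tilde{\mathcal L}(yy^{\mathsf T})\rangle$. Since $x$ is $\mathcal F_{2\ell}$-measurable, (A2) implies
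$$\mathbb EZ(x)=\langle M,\tilde{\mathcal L}\,\mathbb Exx^{\mathsf T}\rangle+\tilde O(\varepsilon^2).$$
Step 2 gives $\|\mathbb Exx^{\mathsf T}-\mathbb Q^L\|_*\lesssim\sqrt\varepsilon$. Using (A.3) and taking the supremum over $M$, we obtain
$$\|\mathbb Q^{L+1}-\mathbb Q^L-\tilde{\mathcal L}\mathbb Q^L\|_*\lesssim\varepsilon^{3/2}.$$

*Step 5: general times.* Return to the stationary start. For $k\ge L$, condition on $\mathcal F_{k-L}$ and apply Steps 1–4. This proves (A.5) with $\operatorname{tr}\mathbb Q^{k-L}$ on the right side. It also gives $\operatorname{tr}\mathbb Q^k\lesssim\operatorname{tr}\mathbb Q^{k-L}$, and hence
$$|\operatorname{tr}\mathbb Q^{k+1}-\operatorname{tr}\mathbb Q^k|\lesssim\varepsilon\operatorname{tr}\mathbb Q^{k-L}.$$

We claim that $\operatorname{tr}\mathbb Q^{k+1}\ge(1-\frac1{2L})\operatorname{tr}\mathbb Q^k$ for all $k$. For $k<L$ this follows from (A.4). If it holds at all times before some $k\ge L$, then $\operatorname{tr}\mathbb Q^{k-L}\le2\operatorname{tr}\mathbb Q^k$, and the last display proves it at time $k$. Thus $\operatorname{tr}\mathbb Q^{k-L}\le2\operatorname{tr}\mathbb Q^k$ for every $k\ge L$, which proves (A.5). ∎

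### A.4 A detailed proof for Theorem 1

*Part (i).* It suffices to treat finite $T$. Let $D^k=\mathbb Q^k-e^{k\tilde{\mathcal L}}\mathbb Q^0$. Then
$$D^k=\sum_{j<k}e^{(k-1-j)\tilde{\mathcal L}}\big(\mathbb Q^{j+1}-e^{\tilde{\mathcal L}}\mathbb Q^j\big).$$
Each bracket lies in $\mathcal S_0$. By (A.3) and Lemma A.2, its nuclear norm is $\tilde O(\sqrt\varepsilon)\operatorname{tr}\mathbb Q^0$ for $j<L$, and $\tilde O(\varepsilon^{3/2})\operatorname{tr}\mathbb Q^j$ for $j\ge L$. Therefore
$$\max_{k\le T}\|D^k\|_*\lesssim\sqrt\varepsilon\,\Gamma_T\max_{k\le T}\operatorname{tr}\mathbb Q^k.\tag{A.8}$$

Next, $e^{t\tilde{\mathcal L}}\mathbb Q^0=\mathbb Q^0+\int_0^te^{u\tilde{\mathcal L}}\tilde{\mathcal L}\mathbb Q^0\,du$ has nuclear norm $\tilde O(\Gamma_T)\operatorname{tr}\mathbb Q^0$. So
$$\operatorname{tr}\mathbb Q^k\le\tilde O(\Gamma_T)\operatorname{tr}\mathbb Q^0+\|D^k\|_*.$$
Insert this into (A.8). Since $\eta\Gamma_T\le1$, the term containing $D^k$ can be absorbed on the left, giving $\max_k\|D^k\|_*\lesssim\sqrt\varepsilon\,\Gamma_T^2\operatorname{tr}\mathbb Q^0$. Finally, $\varepsilon\operatorname{tr}\mathbb Q^0\le\Lambda+1$, which proves (6).

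*Part (ii).* Apply Lemma A.2 to the system with zero rewards and no appended coordinate, so that $\tilde{\mathcal L}=\mathcal L_{22}$. Let $\psi_k=\langle M,\mathbb Q^k\rangle$. For $k\ge L$, (A.5) and the matrix inequality give
$$\psi_{k+1}\le(1+\beta)\psi_k-\tfrac12\eta\varepsilon\operatorname{tr}\mathbb Q^k\le(1+\beta)\psi_k-\frac{\eta\varepsilon}{2\Lambda}|\psi_k|.$$

If $M\succ0$, then $\operatorname{tr}\mathbb Q^k\le\Lambda\psi_k$, and (1) gives $\sigma(\mathcal H_{22})<1+\beta$.

Otherwise, choose $\xi^0$ to be a unit eigenvector of $M$ with eigenvalue at most $-1/\Lambda$. By (A.4), $\psi_L<0$. From then on, $-\psi_k$ is multiplied by at least $1+\beta+\eta\varepsilon/(2\Lambda)$ at each step. Since $|\psi_k|\le\Lambda\operatorname{tr}\mathbb Q^k$, (1) gives $\sigma(\mathcal H_{22})>1+\beta$. ∎

### A.5 A detailed proof for Corollary 1

Run TD(0) from $\xi^0=0$ along any state sequence, with any rewards. Norms and inner products of scalar sequences are taken over $0\le k<N$. Put
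$$v_k=\phi(s^k)^{\mathsf T}\xi^k,\qquad h_k=\gamma v_{k+1}-v_k,\qquad \kappa=\sqrt{1-\gamma^2}.$$
The update gives $|\delta^k-h_k|\le|r_k|+\alpha|\delta^k|$ and
$$\|\xi^N\|^2/\alpha\le2\langle\delta,v\rangle+\alpha\|\delta\|^2.$$
Summing the identity $2h_kv_k=\gamma^2v_{k+1}^2-v_k^2-h_k^2$ gives
$$2\langle h,v\rangle\le\|\xi^N\|^2-\kappa^2\|v\|^2-\|h\|^2.$$
Combine these with $2\langle\delta-h,v\rangle\le\kappa^2\|v\|^2+\kappa^{-2}\|\delta-h\|^2$ to obtain
$$(1/\alpha-1)\|\xi^N\|^2+\|h\|^2\le\kappa^{-2}\|\delta-h\|^2+\alpha\|\delta\|^2.\tag{A.9}$$

It follows that $\|\delta\|\le\frac2\kappa(\|r\|+\alpha\|\delta\|)+\sqrt\alpha\|\delta\|$. Since $\alpha\le\kappa/8$, we get $\|\delta\|\le6\|r\|/\kappa$. Taking $r$ to be an impulse proves (A3) for $\Lambda\ge6/\kappa$. Condition (A1) is immediate, and (A2) holds once $\Lambda\ge1+\tau\lceil2\log_2(1/\varepsilon)\rceil$.

Inequality (A.9) also gives $\|\xi^N\|^2\lesssim\|r\|^2$. For any initial vector of the homogeneous system, $\xi^k-\xi^0$ is a run from zero with rewards $V_k^{\mathsf T}\xi^0$. Hence
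$$\operatorname{tr}\mathbb Q^k\lesssim(1+\varepsilon k)\operatorname{tr}\mathbb Q^0.\tag{A.10}$$

The induced nuclear norm is attained at matrices $xx^{\mathsf T}$. By (A.8) and (A.10), the norm of $e^{t\tilde{\mathcal L}}$ for $t\le T$ is therefore $\tilde O\big((1+\varepsilon T)(1+\sqrt\varepsilon\,\Gamma_T)\big)$. Consequently
$$\Gamma_T\lesssim(1+\varepsilon T)^2(1+\sqrt\varepsilon\,\Gamma_T).$$
The smallness condition in the corollary lets us absorb the last term, so $\Gamma_T\lesssim(1+\varepsilon T)^2$. Substituting this bound and (A.10) into (A.8) completes the proof. ∎

## B Detailed proofs under the concentration assumption

Set $\varepsilon=1/d$ and $\Lambda=\lceil\log^2d\rceil$. Letting $j\to\infty$ in (B3) shows that the stationary chain satisfies the same tail bounds without the term $Ce^{-cj}$. In particular, $\mathbb E_\pi X_0X_0^{\mathsf T}\preceq CI/d$. So (A1) and (A2) hold for large $d$.

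For $\|M\|\le1$, let $G_i(M)=\mathbb E_\pi[U_i^{\mathsf T}MU_0]$. Apply the $L^2$ bound in (B2) to each coordinate, and sum using Cauchy–Schwarz. Since $\mathbb E_\pi U_0=0$, this gives
$$\|K_i\|,\ \|G_i(M)\|\le Ce^{-c|i|}.$$

### B.1 A detailed proof for Theorem 2(i)

The function $K$ is analytic, with bounded derivative, on a fixed disk of radius greater than one. Hence $w$ is bounded on some fixed disk of radius greater than one, and $\|w_i\|\le Ce^{-ci}$.

The impulse response satisfies $W_{k,0}=\sum_{j<k}V_k^{\mathsf T}U_jW_{j,0}$ for $k\ge1$. Define
$$\Delta_{k,j}=V_k^{\mathsf T}U_j-K_{k-j},\qquad e^0=I,\qquad e^k=\sum_{j<k}\Delta_{k,j}W_{j,0}\quad(k\ge1).$$
Then
$$W_{k,0}-\sum_{i=1}^kK_iW_{k-i,0}=e^k,\qquad\text{so}\qquad W_{k,0}=\sum_{i=0}^kw_ie^{k-i}.\tag{B.1}$$

*Verification of (A3).* Fix $z^0$ and use (B3) with $t=d^{-1/4}$. The quadratic bound controls $\|\Delta_{k,j}\|$ by $d^{-1/4}+Ce^{-cj}$. The linear bound, applied from time $j$ to the columns of $U_j$, controls it by $C(d^{-1/4}+e^{-c(k-j)})$. Outside an event of probability $CL^2e^{-c\sqrt d}$, we therefore have
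$$\|\Delta_{k,j}\|\le C(d^{-1/4}+e^{-ck/2}),\qquad 0\le j<k\le L.$$

For a sufficiently large constant $k_0$ and large $d$, the sum of these bounds over $k_0\le k\le L$ and $j<k$ is at most $(2\sum_i\|w_i\|)^{-1}$. Also $\|e^k\|\le C$ for $k<k_0$. Thus (B.1) gives
$$\sum_{k\le L}\|W_{k,0}\|\le C+\tfrac12\max_{k\le L}\|W_{k,0}\|,$$
so the sum is at most $2C$.

On the exceptional event the sum is at most $C^L$. Since $L$ is polylogarithmic in $d$, every fixed moment of the sum is bounded by a constant. This proves (A3).

*Evaluation of the coefficients.* Work with the stationary chain and the homogeneous system of Section A.1. Fix a unit vector $x$ and a symmetric $M$ with $\|M\|\le1$. Use (B3) with $t=d^{-1/2}\log d$. Outside an event whose probability is smaller than every power of $1/d$, the quantities
$$V_j^{\mathsf T}x,\qquad U_L^{\mathsf T}Mx,\qquad \Delta_{k,j},\qquad U_L^{\mathsf T}MU_j-G_{L-j}(M)$$
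are all $\tilde O(d^{-1/2})$ for indices in $[0,L]$, and $\|W_{k,j}\|\le C$.

By (B.1), $W_{k,j}=w_{k-j}+\tilde O(d^{-1/2})$. Hence $\hat\delta^k(x)=\tilde\delta^k(x)+\tilde O(d^{-1})$ for $\ell\le k\le L$, and both are $\tilde O(d^{-1/2})$. Substituting into (A.7) gives
$$Z(x)=(\tilde\delta^L)^{\mathsf T}\Big(2U_L^{\mathsf T}Mx+G_0(M)\tilde\delta^L+2\sum_{i\ge1}G_i(M)\tilde\delta^{L-i}\Big)+\tilde O(d^{-3/2}).$$
The tails of the infinite sums are negligible by exponential decay. The exceptional event is negligible in expectation, by Cauchy–Schwarz and the moment bound above.

The leading term has expectation $2F_\star(x)^{\mathsf T}Mx+\operatorname{tr}(M\Sigma_\star(x))$. Thus the operators built from (4) and (7) differ by $\tilde O(d^{-3/2})$ in induced nuclear norm. Bound (A.3) and Lemma A.2 therefore hold for (7), and the proof in Section A.4 applies unchanged. ∎

### B.2 A detailed proof for Theorem 2(ii)

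Suppose $\sigma(\mathcal H_{22})<1+c_0/2$ along a subsequence. By Montel's theorem, we may assume that $K$ converges uniformly on a neighborhood of the unit disk. The limit of $\det(I-K)$ equals one at the origin, so it has no zero on some circle of radius $R\in(1-c_0/2,\,1-c_0/4)$.

For large $d$, the function $(I-K)^{-1}$ is then uniformly bounded on a fixed annulus around this circle. Its Laurent coefficients $\tilde w_i$ there satisfy $\sum_{i\in\mathbb Z}R^i\|\tilde w_i\|\le C$.

Start the chain from $\pi$. Since $\sigma(\mathcal H_{22})<R^{-2}$, the number
$$D=\sup_{k\ge0}R^k\|W_{k,0}\|_2$$
is finite, and $D\ge1$. We claim that, uniformly in $j<k$,
$$R^j\|\Delta_{k,j}W_{j,0}\|_2=o(1)D.\tag{B.2}$$

Let $p=\lceil\log d\rceil$. For $j>p$, condition on $\mathcal F_{j-p}$. By (B3), $\|\Delta_{k,j}\|\le d^{-1/4}+Ce^{-cp}=o(1)$, except with conditional probability $Ce^{-c\sqrt d}$. On the exceptional event, use
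$$\|\Delta_{k,j}W_{j,0}\|\le C^{p+1}\Big\|\sum_{i<j-p}U_iW_{i,0}\Big\|.$$
The sum is $\mathcal F_{j-p}$-measurable, with $L^2$ norm at most $CDR^{-j}$. This proves (B.2) for $j>p$. For $j\le p$, use the stationary tail bound and $\|W_{j,0}\|\le C^{p+1}$.

Summing (B.2) with weights $R^{k-j}$ gives $\sup_{k\ge1}R^k\|e^k\|_2=o(1)D$. Now convolve the first identity in (B.1) with $\tilde w$. All sums converge absolutely because $D<\infty$. We obtain $W_{\cdot,0}=\tilde w*e$, so $D\le C(1+o(1)D)$. Thus $D\le2C$.

Let $\zeta_0$ be the given zero, and let $u$ be a unit left null vector of $I-K(\zeta_0)$. Multiply the first identity in (B.1) by $\zeta_0^ku^*$ and sum over $k$. The series converge in $L^2$, because $|\zeta_0|/R$ is bounded away from one. The result is
$$0=u^*+\sum_{k\ge1}\zeta_0^k\,u^*e^k=u^*+o(1)$$
in $L^2$, a contradiction. ∎

### B.3 A detailed proof for Proposition 1

The features are centered and satisfy $\|\phi(s)-\phi(s')\|\le C\|s-s'\|/\sqrt d$. This gives (B1).

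After $k$ steps, each component is within $Ce^{-ck}$ of stationarity in total variation. A union bound gives the second part of (B2). Interpolation between $L^1$ and $L^\infty$ gives exponential $L^2$ decay for each component. The mean-zero $L^2$ norm of a product kernel is the largest of the component norms, which gives the first part. Passing from states to transitions shifts time by one step.

For (B3), we use [22, Theorem 6.7] in the following form. Let $f$ be a function of independent variables, and let $f_i$ be the largest absolute change in $f$ obtainable by altering variable $i$ at the current point. If $\sum_if_i^2\le\nu$ everywhere, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\nu)}$.

Our variables are the component paths, which are independent given the initial state. Let $\partial_i\phi$ be a change in $\phi(s)$ caused by altering $s_i$. Then $\|\partial_i\phi\|^2\le C/d$. For every vector $y$, Taylor's formula gives
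$$\sum_i\sup|y^{\mathsf T}\partial_i\phi|^2\le\frac Cd\Big(\|B^{\mathsf T}\operatorname{diag}(g'(Bs))y\|^2+\|(B\circ B)^{\mathsf T}|y|\,\|^2\Big)\le\frac Cd\|y\|^2.$$
Here $\circ$ and $|y|$ are entrywise, and we used $\|B\circ B\|\le\|B\|^2$.

Thus $\nu=C/d$ works for $f=v^{\mathsf T}\phi(s^j)$. It also works for $f=\phi(s^k)^{\mathsf T}M\phi(s^j)$: the two first-order changes are covered by the display, and the products of two changes contribute at most $Cd\cdot d^{-2}$.

Finally, couple each component with a stationary copy so that they agree from time $j$ onward with probability at least $1-Ce^{-cj}$. The Lipschitz bound on $\phi$ gives $|\mathbb E_zf-\mathbb E_\pi f|\le Ce^{-cj/2}$ for both choices of $f$. The entries in (B3) are fixed linear combinations of such functions, so (B3) follows. ∎

### B.4 Details for Example 2

Put $b=\rho(1-a)$ and $q=\rho-\alpha\gamma(1-\rho^2)$. We have $K_i=-a\rho^i$ for $i\ge0$, and $K_{-i}=\alpha(\gamma-\rho)\rho^{i-1}$ for $i\ge1$. Hence
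$$1-K(\zeta)=\frac{1-b\zeta}{1-\rho\zeta},\qquad 1+K^-(\zeta)=\frac{1-a-q\zeta^{-1}}{1-\rho\zeta^{-1}}.$$
For $|b|<1$,
$$J=\oint\frac{|1-a-q\zeta^{-1}|^2}{|1-b\zeta|^2}=\frac{(1-a)^2+q^2-2(1-a)qb}{1-b^2},$$
which simplifies to (9).

Now let $\rho=\gamma$. The sign of $1-J$ is that of
$$(2-a)(1-\gamma^2+2\gamma^2a)-\gamma^2a.$$
This expression is concave in $a$, positive at $a=0$ and $a=3/2$, and nonpositive at $a=2$. This gives the threshold in the table. At $a=1$ we have $b=q=0$, so $J=0$, the smallest possible value.

For the reward $s_1$, the value function is $s_1/(1-\gamma^2)$, so $\theta^*=\sqrt d\,e_1/(1-\gamma^2)$. Since $K_{-i}=0$ for $i\ge1$, formula (7) gives
$$F_\star(x)=\frac ad\big(w(\gamma)\theta^*-x\big),\qquad w(\gamma)=\frac{1-\gamma^2}{1-\gamma^2(1-a)}=\frac1{1+\alpha\gamma^2}.$$
Corollary 2 now yields (10).

Finally, at $a=1$ we have $w(\zeta)=1-\gamma\zeta$. For any reward function, stationarity gives
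$$F_\star(x)=\mathbb E_\pi\big[(U_0-\gamma U_1)(V_0^{\mathsf T}x+r_0)\big].$$
Since $U_0-\gamma U_1=-\alpha V_0$, this is the gradient formula stated in Section 5. ∎
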